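\documentclass[11pt]{amsart}
\usepackage{amssymb,mathtools,booktabs,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Adv}{Adv}
\DeclareMathOperator{\Fit}{Fit}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[Boundary Estimation from Kernel Sums]{Boundary Estimation from Kernel Sums: Lower Bounds, Optimal Exponents and the Number of Rounds}
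\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Calder, Park and Slep\v{c}ev estimate the normal to the boundary of a domain in $\R^d$ from $n$ independent samples by averaging the neighbors of a point. Their error bound has exponent $1/(d+2)$, whereas the minimax exponent is $1/(d+1)$. We determine how much of this gap averaging can close. We consider all procedures that treat each point separately and see the sample only through $t$ adaptive rounds of kernel sums, with arbitrary kernels and $n^{o(1)}$ bits of fixed-point accumulators. For domains with reach bounded below, Lipschitz densities bounded above and below, and fixed $t$, the best worst-case error for the normal is $n^{-a_t+o(1)}$ and the thinnest identifiable boundary strip has width $n^{-2a_t+o(1)}$, where
\[a_t=\frac{1-(d+2)^{-t}}{d+1}.\]
Thus the exponent of their normal estimator is optimal for one round, while the guarantee for their two-round test can be surpassed. With polylogarithmic memory, $(1+o(1))\log\log n/\log(d+2)$ rounds are necessary and sufficient to reach the minimax rate up to logarithms. We obtain the corresponding exponents for every higher integer order of smoothness. For $d\ge4$ the lower bounds persist when polylogarithmically many exact maxima are also allowed. For $d=2,3$, maxima improve the one-round exponent for the normal.
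\end{abstract}

\maketitle

\subsection*{Notation}
\begin{itemize}\addtolength{\itemindent}{40pt}
\item[$\Omega,\ \rho$:] bounded domain in $\R^d$, $d\ge2$, and a probability density on it.
\item[$\X$:] $=\{x^1,\dots,x^n\}$, independent samples from $\rho$. The point being tested is $x^0$.
\item[$d_\Omega,\ \nu$:] distance to $\partial\Omega$, and inward unit normal at the nearest boundary point.
\item[$\beta$:] order of smoothness of $\partial\Omega$, an integer $\ge2$.
\item[$\eps,\ \tau$:] width of the boundary strip, and tolerance for the normal.
\item[$t,\ s,\ m$:] numbers of rounds, of bits and of maxima, Definition \ref{def:proc}.
\item[$a_t,\ q$:] the exponents and their ratio of convergence, \eqref{eq:at}.
\item[$Q(w)$:] the cube $[-w,w]^{d-1}$. Points are written $x=(y,z)\in\R^{d-1}\times\R$.
\item[$\Ent,\KL,\TV$:] entropy and relative entropy (natural logarithms), and total variation distance.
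\end{itemize}

\section{Introduction}

We study how accurately the boundary of a domain can be located from averages over a point cloud. The task is the one posed by Calder, Park and Slep\v{c}ev \cite{CPS}: mark every sample point within distance $\eps$ of the boundary, mark none beyond distance $2\eps$, and estimate the normal vector near the boundary. This is the information needed to impose boundary conditions for a PDE on the cloud.

The method of \cite{CPS} is simple. At a point $x^0$ it computes
\begin{equation}\label{eq:cps}
\hat v_r(x^0)=\frac1n\sum_{i=1}^n\one_{B(x^0,r)}(x^i)\,(x^i-x^0),
\end{equation}
takes the direction of $\hat v_r$ as the normal, and then checks whether some neighbor lies $3\eps/2$ or more behind $x^0$ in that direction. For $r\asymp(\log n/n)^{1/(d+2)}$ the normal has error $O(r)$ and the test works with $\eps\asymp r^2$ \cite[Theorem 2.6, Corollary 3.8]{CPS}. Methods based on empty balls and Voronoi cells locate the boundary to within the smaller distance $(\log n/n)^{2/(d+1)}$ \cite{AAL,Casal}, but they require a geometric search through the neighbors.

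One may hope to close the gap by replacing \eqref{eq:cps} with a better kernel, with many kernels at once, or with a few steps of re-estimation. We prove that the first two do not change the exponent, and we find exactly what each step of re-estimation gains.

\subsection{Setting}
Fix integers $d,\beta\ge2$ and positive constants $R,L,\rho_{\min},\rho_{\max}$. Let $\cP_\beta$ be the class of pairs $(\Omega,\rho)$ that satisfy the next two assumptions. Derivatives are understood in the weak sense.

\begin{assumption}\label{ass:dom}
The domain $\Omega$ is bounded and its boundary has reach at least $R$, in the sense that every $\xi\in\partial\Omega$ has a unit vector $\nu(\xi)$ with $B(\xi+R\nu(\xi),R)\subset\Omega$ and $B(\xi-R\nu(\xi),R)\cap\Omega=\emptyset$. The function whose graph describes $\partial\Omega$ near $\xi$, over the ball of radius $R/4$ in the tangent plane, has derivatives of orders $3,\dots,\beta$ bounded by $L$.
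\end{assumption}

\begin{assumption}\label{ass:dens}
The density $\rho$ vanishes outside $\Omega$. On $\Omega$ it takes values in $[\rho_{\min},\rho_{\max}]$ and agrees with a function on $\R^d$ whose derivatives of orders $1,\dots,\beta-1$ are bounded by $L$.
\end{assumption}

The case $\beta=2$ is the setting of the first-order results of \cite{CPS}, and $\beta=3$ is a quantitative form of the setting of their second-order results.

Given a width $\eps<R$, a boundary test $\widehat T\in\{0,1\}$ \emph{errs at} $x^0\in\Omega$ if
\[d_\Omega(x^0)\le\eps\ \text{ and }\ \widehat T(x^0)=0,\qquad\text{or}\qquad d_\Omega(x^0)>2\eps\ \text{ and }\ \widehat T(x^0)=1.\]
Given also a tolerance $\tau$, a normal estimator $\hat\nu$ \emph{errs at} $x^0$ if $d_\Omega(x^0)\le\eps$ and $|\hat\nu(x^0)-\nu(x^0)|>\tau$.

\subsection{Procedures based on sums and maxima}
Some limit on precision is needed for a lower bound. An exact real sum of the kernel $\sum_k(n+1)^{-k}\one_{E_k}$ encodes the counts in arbitrarily many sets $E_k$; compare \cite{DeepSets}. We therefore let sums take values in a finite group, as they do in fixed-point arithmetic.

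\begin{definition}\label{def:proc}
A \emph{$(t,s,m)$-procedure} run at $x^0$ accesses the sample in $t$ rounds. In each round it chooses a finite abelian group $G$, a Borel map $\phi:\R^d\to G$, and a possibly empty list of Borel functions $f_k:\R^d\to[-\infty,\infty)$. It receives the exact values
\begin{equation}\label{eq:query}
\boxed{\ \sum_{i=1}^n\phi(x^i)\qquad\text{and}\qquad\max_{1\le i\le n}f_k(x^i)\ \text{ for each }k.\ }
\end{equation}
Its choices and its final output are arbitrary measurable functions of $x^0$, the earlier answers and independent randomness. For every sequence of answers, the sum of $\log_2|G|$ over the rounds is at most $s$, and the total number of maxima is at most $m$.
\end{definition}

The kernels need not be local, smooth or invariant, and computation between rounds is free. Several sums can be requested together by taking a product group. Counting the points in a set costs $\log_2(n+1)$ bits, and averaging a bounded kernel to precision $n^{-A}$ costs $O(A\log n)$ bits.

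Rounding the summands of \eqref{eq:cps} to multiples of $n^{-2}$ changes $\hat v_r$ by far less than the error of order $r^{d+2}$ allowed in its analysis. After this rounding, the first-order normal estimator of \cite{CPS} is a $(1,O(\log n),0)$-procedure. Their first-order test is a $(2,O(\log n),0)$-procedure, because its second step asks whether a cap is empty. Their first-order distance estimator is a $(2,O(\log n),1)$-procedure.

Runs at different points do not communicate. The definition therefore does not include the second-order estimators of \cite{CPS}, which use values computed at the neighbors of $x^0$. Nor does it include general order statistics, such as the exact distance to the $k$th nearest neighbor.

\subsection{The optimal exponents}
Define
\begin{equation}\label{eq:at}
\boxed{\ a_t=\frac{1-q^t}{d+\beta-1},\qquad q=\frac{\beta-1}{d+2\beta-2}.\ }
\end{equation}
Equivalently, $a_0=0$ and
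\begin{equation}\label{eq:rec}
(d+2\beta-2)\,a_j=1+(\beta-1)\,a_{j-1}.
\end{equation}
Take $\eps=r^\beta$ and $\tau=r^{\beta-1}$, and suppose that the constants defining $\cP_\beta$ are generous enough for the class to contain the smooth domains of unit volume built in Section \ref{sec:lower}.

\medskip
\textbf{Lower bound.} Let $s\ge\log_2n$, and let $m=0$ if $d\le3$. Theorem \ref{thm:lower} shows that every $(t,s,m)$-procedure, for either task, errs with probability at least $1/4$ at some point of some domain if
\[r\le c\,4^{-t}\big[n(s\log^2n+m^4)\big]^{-a_t}.\]
This holds even when the density is known to be uniform. Unless $r$ is already at or below the minimax scale, errors also occur at the sample points themselves.

\medskip
\textbf{Upper bound.} Theorem \ref{thm:upper} gives a procedure that makes a bounded number of counts in each of $t$ rounds. With high probability it errs nowhere in $\Omega$, provided that $r$ is small and
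\[r\ge C(\log n/n)^{a_t}.\]

\medskip
For polylogarithmic $s$ and $m$, and $t=O(\log\log n)$, the two bounds agree up to logarithmic factors. The optimal exponents $\beta a_t$ for the width of the strip begin as follows.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lccc}
\toprule
 & one round & two rounds & $t\to\infty$ (minimax)\\
\midrule
$\beta=2$ & $\frac{2}{d+2}$ & $\frac{2(d+3)}{(d+2)^2}$ & $\frac2{d+1}$\\
$\beta=3$ & $\frac{3}{d+4}$ & $\frac{3(d+6)}{(d+4)^2}$ & $\frac3{d+2}$\\
\bottomrule
\end{tabular}
\end{center}
The first column consists of the two exponents obtained in \cite{CPS}. Two rounds of counting improve on both, and no fixed number of rounds reaches the last column.

The recursion \eqref{eq:rec} has a simple explanation. Suppose the slope of the boundary at $x^0$ is known to within $\delta$. Over a patch of width $w$ the boundary then lies in a slab with about $n\delta w^d$ points. Moving the boundary by $w^\beta$ changes this count by $nw^{d+\beta-1}$, which exceeds the standard deviation when $nw^{d+2\beta-2}\gtrsim\delta$. One round thus improves $\delta$ to $w^{\beta-1}$.

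This calculation does not prove a lower bound. Exact sums carry arithmetic information that a variance does not measure. Later rounds also see the same sample, so they can subtract noise from earlier answers. We deal with the first difficulty by an entropy inequality, and with the second by a simulation that postpones drawing part of the sample.

\subsection{Related works}
The closest work is \cite{CPS}, which proves upper bounds and notes the gap to the minimax rate of Aamari, Aaron and Levrard \cite{AAL}. The unrestricted exponent $\beta/(d+\beta-1)$ for support boundaries is classical; see Korostelev and Tsybakov \cite{KT} and Mammen and Tsybakov \cite{MT}. Other detectors built from local moments and counts include those of Berry and Sauer \cite{BS}, Aaron and Cholaquidis \cite{AC}, Wu and Wu \cite{WW}, and the hyperplane method of Hickok et al.\ \cite{HGAB}. With a fixed neighborhood radius, and up to rounding, their statistics have the form \eqref{eq:query} with one or two rounds. We know of no earlier lower bound that separates this class of methods from the minimax rate.

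Sums of the form \eqref{eq:query} are known in computer science as linear sketches. Multipass sketches for geometric optimization on worst-case inputs are studied in \cite{CGW}. Statistical query lower bounds \cite{FGRVX} also concern adaptive averages, but they let an adversary perturb each answer, whereas our answers are exact. A threshold of order $\log\log n$ passes, caused by a similar square-root recursion, is known for finding the median of a randomly ordered stream \cite{CJP,GM}. Zooming in on a discontinuity in stages is familiar from change-point estimation \cite{LBM}, where each stage draws new observations.

Our proofs borrow two ideas. A small entropy increment of a random walk forces its law to be nearly invariant under shifts; this goes back to Kaimanovich and Vershik \cite{KV}, and a quantitative form appears in \cite{BDKY}. Removing one round at a time is the method of Miltersen, Nisan, Safra and Wigderson \cite{MNSW}. Nested tilts resembling ours are also used in lower bounds on rounds for zeroth-order optimization \cite{Log}.

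\medskip
\textbf{Outline.} Section \ref{sec:prelim} shows that sums and maxima are insensitive to the points in a thin, randomly tilted slab. Section \ref{sec:lower} derives the lower bound. Section \ref{sec:upper} presents the algorithm and its analysis. Section \ref{sec:cons} determines the number of rounds needed for the minimax rate and treats maxima in low dimensions. The two probabilistic results that we quote are stated in Appendix \ref{app}.

\section{Preliminary results on sums and maxima of Poisson samples}\label{sec:prelim}

In this section and the next, $c$ and $C$ depend only on $d$ and $\beta$.

\subsection{An entropy inequality}
Let $G$ be a finite abelian group and let $\phi:\R^d\to G$ be Borel. For a finite set $Y$ write $S(Y)=\sum_{x\in Y}\phi(x)$. For a $G$-valued random variable $Z$ and a fixed $v\in G$, let $\Delta_Z(v)$ be the total variation distance between the laws of $Z+v$ and $Z$. Translation invariance, and contraction under convolution, give
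\begin{equation}\label{eq:subadd}
\Delta_Z(v+v')\le\Delta_Z(v)+\Delta_Z(v'),\qquad \Delta_{Z+Z'}\le\Delta_Z\quad\text{if $Z'$ is independent of $Z$.}
\end{equation}

\begin{lemma}[Entropy controls shifts]\label{lem:entropy}
Let $Y$ be a Poisson process with finite mean number of points $N$, independent of $Z$. Put $\eta=\Ent(Z+S(Y))-\Ent(Z)$. Then
\[\E\,\Delta_Z(S(Y))\le\sqrt{2N\eta}.\]
\end{lemma}

\begin{proof}
Assume $N>0$. For $u\in[0,1]$ let $P_u$ be the law of $Z+S(Y_u)$, where $Y_u$ has $u$ times the intensity of $Y$. Let $\pi$ be the image under $\phi$ of the normalized intensity. Then
\[\dot P_u=N\sum_{v}\pi(v)\big(P_u(\cdot-v)-P_u\big).\]
For $u>0$ the support of $P_u$ does not depend on $u$ and is invariant under shifts by the support of $\pi$. Since shifts preserve entropy,
\[\frac{d}{du}\Ent(P_u)=-\sum_{x}\dot P_u(x)\log P_u(x)=N\sum_v\pi(v)\KL\big(P_u(\cdot-v)\,\|\,P_u\big).\]
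Pinsker's and Jensen's inequalities give $\frac12\|\dot P_u\|_1\le\big(\frac N2\frac{d}{du}\Ent(P_u)\big)^{1/2}$. Integrating over $[0,1]$ and using Cauchy--Schwarz,
\begin{equation}\label{eq:tv01}
\TV(P_1,P_0)\le\sqrt{N\eta/2}.
\end{equation}

The law $P_1$ is the mean of the random law $P_0(\cdot-S(Y))$, so $\E\KL(P_0(\cdot-S(Y))\,\|\,P_1)=\eta$. As $\P(Y\neq\emptyset)\le N$, Pinsker's inequality and Cauchy--Schwarz give
\[\E\big[\one_{Y\ne\emptyset}\TV\big(P_0(\cdot-S(Y)),P_1\big)\big]\le\sqrt{N\eta/2}.\]
Add this to \eqref{eq:tv01} and note that $\Delta_Z(S(\emptyset))=0$.
\end{proof}

\subsection{Randomly tilted slabs}\label{ssec:slabs}
A \emph{sector of size $a$} is one of the $2(d-1)$ sets
\[\cC=\{y\in\R^{d-1}:\ a<\|y\|_\infty\le2a,\ \ \pm y_k=\|y\|_\infty\}.\]
Fix a sector, a bounded box $V\subset\R^d$, and numbers $h,\delta>0$. For $\theta\in\R^{d-1}$ define a slab and the region below it by
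\[W_\theta=\{(y,z)\in V: y\in\cC,\ |z-\theta\cdot y|\le h\},\qquad A_\theta=\{(y,z)\in V: y\in\cC,\ z<\theta\cdot y-h\}.\]
Let $\Pi$ be a Poisson process of intensity $n/2$ on $V$. Given Borel functions $f_1,\dots,f_m$, let
\[E_\theta=\bigcup_{k=1}^m\Big\{x:\ f_k(x)>\max_{\Pi\cap A_\theta}f_k\Big\},\]
where $\max\emptyset=-\infty$. This is the set of points that would change one of the maxima. It is empty if $m=0$.

In the next two lemmas $\theta$ is uniform on $[-\delta,\delta]^{d-1}$ and independent of $\Pi$, and
\[\kappa_a=\frac{nh^2a^{d-2}}{\delta}.\]
In both proofs we assume, by symmetry, that $y_1=\|y\|_\infty$ on $\cC$.

\begin{lemma}[Insensitivity of sums]\label{lem:sums}
Suppose $\log_2|G|\le s$. Given $(\theta,\Pi)$, let $Z$ be the sum of $\phi$ over a Poisson process of intensity $n/2$ on $A_\theta\setminus E_\theta$, and let $\Delta_Z$ refer to this conditional law. Let $W'$ be a possibly random subset of $W_\theta\setminus E_\theta$. Given $(\theta,\Pi,W')$, let $Y$ be a Poisson process of intensity $n$ on $W'$. Then
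\[\E\,\Delta_Z(S(Y))\le C\sqrt{s\kappa_a}.\]
\end{lemma}

\begin{proof}
For $B\subset V$ let $\Ent[B]$ be the entropy of the sum of $\phi$ over a Poisson process of intensity $n/2$ on $B$. Adding an independent summand does not decrease entropy. Hence $\Ent[B]$ is nondecreasing in $B$, and it lies in $[0,s]$.

Fix $\Pi$ and put $F(\theta)=\Ent[A_\theta\setminus E_\theta]$ for all $\theta\in\R^{d-1}$. As $\theta_1$ increases, $A_\theta$ grows and $E_\theta$ shrinks, so $F$ is nondecreasing in $\theta_1$. Let $\theta^+=\theta+(2h/a)e_1$. Since $y_1>a$ on $\cC$,
\[(A_\theta\setminus E_\theta)\cup W'\subset A_{\theta^+}\setminus E_{\theta^+}.\]
Split $Y$ into two Poisson processes of intensity $n/2$ and apply Lemma \ref{lem:entropy} to each. Using \eqref{eq:subadd} and $|W_\theta|\le Cha^{d-1}$, we obtain
\[\E\big[\Delta_Z(S(Y))\mid\theta,\Pi,W'\big]\le C\sqrt{nha^{d-1}\big(F(\theta^+)-F(\theta)\big)}.\]
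The integral of $F(\theta^+)-F(\theta)$ over $\theta_1\in\R$ is at most $2hs/a$. Its mean over $\theta$ is therefore at most $hs/(a\delta)$. Jensen's inequality completes the proof.
\end{proof}

\begin{lemma}[Insensitivity of maxima]\label{lem:max}
If $d\ge4$, then
\[\E\min\{1,\,n|W_\theta\cap E_\theta|\}\le Cm\,\kappa_a^{1/4}.\]
\end{lemma}

\begin{proof}
It suffices to treat a single function $f$, and we may assume $\kappa_a\le1$. Write
\[M_\theta=\max_{\Pi\cap A_\theta}f,\qquad B_\theta=W_\theta\cap\{f>M_\theta\},\qquad\mu_\theta=\tfrac n2|B_\theta|,\qquad p=\kappa_a^{1/4}.\]
The expectation is at most $2p+\P(\mu_\theta\ge p)$. We bound this probability in two steps.

1. For $y\in\cC$ put $\bar y=y/y_1\in\{1\}\times[-1,1]^{d-2}$. Call two points \emph{$\alpha$-separated} if $\|\bar y-\bar y'\|_\infty\ge3\alpha$. The points of $W_\theta$ that are not $\alpha$-separated from a given one fill a volume of at most
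\[2h\int_a^{2a}(6\alpha y_1)^{d-2}\,dy_1=C_0ha^{d-1}\alpha^{d-2}.\]
Put $N=C_0nha^{d-1}$. Taking $\alpha=1$ shows that $n|W_\theta|\le N$. If $N<p$, then $\mu_\theta<p$ always and we are done. Otherwise set $\alpha=(p/N)^{1/(d-2)}\le1$.

Let $T=T(\Pi)$ be the set of $\theta\in[-\delta,\delta]^{d-1}$ for which $\Pi\cap B_\theta$ contains two $\alpha$-separated points. Given $\theta$ and $\Pi\cap A_\theta$, the process $\Pi\cap B_\theta$ is Poisson with mean $\mu_\theta$. If $\mu_\theta\ge p$, it has at least two points with probability at least $e^{-p}p^2/2\ge p^2/6$. By the choice of $\alpha$, two independent uniform points of $B_\theta$ are then $\alpha$-separated with probability at least $1/2$. Thus
\begin{equation}\label{eq:twopoints}
\P(\mu_\theta\ge p)\le12p^{-2}\,\P(\theta\in T).
\end{equation}

2. We bound the volume of $T$ for every fixed $\Pi$. For $2\le l\le d-1$ and $\xi\in\alpha\mathbb Z\cap[-1,1]$, let $T_{l,\xi}$ consist of those $\theta\in T$ for which $\Pi\cap B_\theta$ has one point with $\bar y_l\le\xi-\alpha$ and another with $\bar y_l\ge\xi+\alpha$. These sets cover $T$, and there are at most $C/\alpha$ of them.

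Suppose that $\theta$ and $\theta'=\theta+u(e_l-\xi e_1)$ both belong to $T_{l,\xi}$. Exchanging them if necessary, assume $M_{\theta'}\le M_\theta$. Every $x\in\Pi\cap B_\theta$ has $f(x)>M_{\theta'}$, so $x\notin A_{\theta'}$. Hence
\[\theta'\cdot y-h\le z\le\theta\cdot y+h,\qquad\text{and so}\qquad u(\bar y_l-\xi)\le2h/a.\]
Applying this to both points gives $|u|\le2h/(a\alpha)$. Fubini's theorem along the lines of direction $e_l-\xi e_1$ now gives $\P(\theta\in T_{l,\xi}\mid\Pi)\le Ch/(a\alpha\delta)$. Therefore
\[\P(\theta\in T)\le\frac{Ch}{a\delta\alpha^2}=\frac{Ch}{a\delta}\Big(\frac Np\Big)^{2/(d-2)}\le\frac{ChN}{a\delta p}\le\frac{C\kappa_a}{p},\]
where we used $d\ge4$ and $N\ge p$. By \eqref{eq:twopoints}, $\P(\mu_\theta\ge p)\le C\kappa_a/p^3=Cp$.
\end{proof}

\section{Nonasymptotic lower bounds for boundary tests and normal estimators}\label{sec:lower}

We begin with a guessing problem for Poisson data. Let $(g^0,g^1)$ be a random pair of functions on $\R^{d-1}$, and let $V$ be a bounded Borel set outside which all their possible subgraphs coincide. Let $\sigma\in\{0,1\}$ be an independent fair coin. The data form a Poisson process of intensity $n$ on $V\cap\{z<g^\sigma(y)\}$. A $(t,s,m)$-procedure queries the data. After its last round it is told both $g^0$ and $g^1$, and it must guess $\sigma$. For fixed $n,s,m$, define
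\[\Adv_t(g^0,g^1)=\sup\P(\text{the guess equals }\sigma)-\tfrac12,\]
where the supremum is over all such procedures. Clearly $\Adv_0=0$.

The value does not depend on $V$. Indeed, a procedure can ignore a deterministic part of the subgraph, or simulate the points there and add their contribution to each answer. The value is also unchanged if both functions are translated in $y$, or if the same deterministic function is added to both. These changes of variables preserve volume and can be absorbed in the queries.

\begin{lemma}[Removing one round]\label{lem:round}
Let $n\ge2$, $s,t\ge1$ and $w,\delta\in(0,1]$, and let $m=0$ if $d\le3$. Suppose that $g^0$ and $g^1$ vanish outside $Q(w)$ and are bounded in absolute value by $h$. Let $\psi:\R^{d-1}\to\R^{d-1}$ be continuous with compact support, with $\psi(y)=y$ on $Q(w)$. Let $\theta$ be uniform on $[-\delta,\delta]^{d-1}$ and independent of $(g^0,g^1)$. Then, with $\kappa=nh^2w^{d-2}/\delta$,
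\[\Adv_t(\theta\cdot\psi+g^0,\ \theta\cdot\psi+g^1)\le\Adv_{t-1}(g^0,g^1)+C\big(\sqrt{s\kappa}\,\log n+m\kappa^{1/4}\big).\]
\end{lemma}

\begin{proof}
It suffices to consider a deterministic procedure $\mathcal A$ for the tilted pair. Let $\phi$ and $f_1,\dots,f_m$ be its first query, padded with functions equal to $-\infty$. We proceed in three steps.

1. \emph{Decomposition of the data.} Let $\mathcal W_\theta=\{(y,z):y\in Q(w),\ |z-\theta\cdot y|\le h\}$, and take for $V$ a large box that contains all these slabs. Let $Y$ be the data in $\mathcal W_\theta$, and let $X$ be the remaining data. Given $\theta$, the process $X$ is Poisson on
\[U_\theta=\big(V\cap\{z<\theta\cdot\psi(y)\}\big)\setminus\mathcal W_\theta\]
and is independent of $(Y,g^0,g^1,\sigma)$. Realize it as $X=(\Pi\cap U_\theta)\cup X'$. Here $\Pi$ has intensity $n/2$ on $V$, and $X'$ has intensity $n/2$ on $U_\theta$; given $\theta$, both are independent of everything else.

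Let $J=\lceil\log_2n\rceil$. Up to null sets, $Q(w)$ is the disjoint union of the core $Q(2^{-J}w)$ and the sectors of sizes $a=2^{-i}w$, $1\le i\le J$. Each sector $\cC$ has sets $A^\cC_\theta,W^\cC_\theta,E^\cC_\theta$ as in Section \ref{ssec:slabs}. Call the points of $X'$ in $A^\cC_\theta\setminus E^\cC_\theta$ \emph{hidden}, and let $Z^\cC$ be the sum of $\phi$ over them. Put $Z=\sum_\cC Z^\cC$.

Let $X^\circ$ consist of the points of $X$ that are not hidden, and let $\mathcal R=(\theta,\Pi,X^\circ)$. Given $\mathcal R$, the hidden points form independent Poisson processes of intensity $n/2$ on the sets $A^\cC_\theta\setminus E^\cC_\theta$, and they are independent of $(Y,g^0,g^1,\sigma)$.

Let $\mathcal G$ be the event that $Y$ has no point over the core and none in any $W^\cC_\theta\cap E^\cC_\theta$. Since $\Pi\cap A^\cC_\theta\subset X^\circ$, the hidden points never affect the first maxima, and on $\mathcal G$ neither do the points of $Y$. On $\mathcal G$ the first answer is therefore
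\begin{equation}\label{eq:answer}
S(X^\circ)+Z+S(Y),\qquad\max_{X^\circ}f_1,\ \dots,\ \max_{X^\circ}f_m.
\end{equation}

2. \emph{The simulation.} We construct a procedure $\mathcal B$ for the pair $(g^0,g^1)$. It draws $\mathcal R$ itself. It keeps its data in $Q(w)\times[-h,h]$ and composes its queries with the shear $(y,z)\mapsto(y,z+\theta\cdot y)$, so that these data play the role of $Y$.

Next, $\mathcal B$ draws $Z^*$ from the conditional law of $Z$ given $\mathcal R$. It gives $\mathcal A$ the answer \eqref{eq:answer} with $Z^*$ in place of $Z+S(Y)$. So far it has made no query and has not drawn the hidden points.

If $t\ge2$, the first query of $\mathcal B$ consists of the second query of $\mathcal A$ together with $\phi$. In this way $\mathcal B$ learns $S(Y)$. It then draws the hidden points from their law given $\mathcal R$, conditioned on $Z=Z^*-S(Y)$. (If this value has probability zero, it draws them arbitrarily.) Now $\mathcal B$ knows $X$. It answers the second and all later queries of $\mathcal A$ by combining the contribution of $X$ with the answers for $Y$.

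At the end $\mathcal B$ is told $(g^0,g^1)$. It passes the tilted pair to $\mathcal A$ and returns the guess of $\mathcal A$. It has used $t-1$ rounds, at most $s$ bits and at most $m$ maxima.

3. \emph{Comparison.} Condition on $(\mathcal R,Y,g^0,g^1,\sigma)$. The laws of $Z+S(Y)$ in the real run and of $Z^*$ in the simulation are at distance $\Delta_Z(S(Y))$. Given a common value $v$ of these two variables, the hidden points have the same law in both runs, namely their law conditioned on $Z=v-S(Y)$. The two runs can thus be coupled so that their guesses differ with probability at most
\[\P(\mathcal G^c)+\E\big[\one_{\mathcal G}\,\Delta_Z(S(Y))\big].\]

The mean number of points of $Y$ over the core is at most $Cnh(2^{-J}w)^{d-1}\le Chw^{d-1}\le C\sqrt\kappa$. If $m\ge1$, then $d\ge4$, and the bounds of Lemma \ref{lem:max} form a geometric series in the size $a$. Hence $\P(\mathcal G^c)\le C\sqrt\kappa+Cm\kappa^{1/4}$. On $\mathcal G$, \eqref{eq:subadd} gives
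\[\Delta_Z(S(Y))\le\sum_\cC\Delta_{Z^\cC}\big(S(Y\cap W^\cC_\theta\setminus E^\cC_\theta)\big).\]
There are at most $C\log n$ terms. By Lemma \ref{lem:sums}, each has mean at most $C\sqrt{s\kappa_a}\le C\sqrt{s\kappa}$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Lower bound for $t$ rounds]\label{thm:lower}
There are $c,R_*,L_*>0$, depending only on $d$ and $\beta$, with the following property. Suppose
\begin{equation}\label{eq:room}
R\le R_*,\qquad L\ge L_*,\qquad\rho_{\min}\le1\le\rho_{\max}.
\end{equation}
Let $n\ge3$, $t\ge1$, $s\ge\log_2n$ and $m\ge0$, with $m=0$ if $d\le3$. Put $\Lambda=n(s\log^2n+m^4)$, and let
\begin{equation}\label{eq:rsmall}
0<r\le c\,4^{-t}\Lambda^{-a_t},\qquad0<\eps\le r^\beta,\qquad\tau=r^{\beta-1}.
\end{equation}
Consider any boundary test or normal estimator that is a $(t,s,m)$-procedure.
\begin{enumerate}
\item[(i)] There are $(\Omega,\rho)\in\cP_\beta$, with $\rho$ uniform, and $x^0\in\Omega$, such that it errs at $x^0$ with probability at least $1/4$.
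\item[(ii)] If $\eps=r^\beta$ and $r\ge32\,n^{-1/(d+\beta-1)}$, there is $(\Omega,\rho)\in\cP_\beta$, with $\rho$ uniform, such that it errs at some point of $\X$ with probability at least $1/32$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) limits pointwise guarantees such as \cite[Theorem 2.6]{CPS}. Part (ii) limits guarantees for the whole set of marked points, such as \cite[Corollary 3.8]{CPS}. Some lower restriction on $\eps$ is needed in (ii), because a very thin strip contains no sample points.
\end{remark}

\begin{proof}
We use small constants $c_0,c_1\le1/8$, chosen below, and set $c=c_0c_1$. Let $n'\in\{n-1,n\}$ be the number of points seen by the procedure. There are five steps.

1. \emph{Random domains.} Fix an even function $\chi\in C_c^\infty((-1,1)^{d-1})$ with $\chi=1$ on $Q(1/2)$ and $\int\chi=0$. Put
\[w_j=c_04^{-j}\Lambda^{-a_j},\qquad0\le j\le t,\]
so that $w_{j+1}\le w_j/4$ and $r\le c_1w_t$. For $0\le j<t$, independently draw $b_j$ uniformly from $[-w_j^\beta,w_j^\beta]$ and $\theta_j$ uniformly from $[-w_j^{\beta-1},w_j^{\beta-1}]^{d-1}$. Let $\omega(y)=4\eps$ if the procedure is a test, and $\omega(y)=8\tau y_1$ if it is a normal estimator. For $\sigma\in\{0,1\}$ define
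\begin{equation}\label{eq:prior}
g^\sigma(y)=\sum_{j=0}^{t-1}\chi(y/w_j)\,(b_j+\theta_j\cdot y)+\sigma\,\chi(y/w_t)\,\omega(y).
\end{equation}

Each term has integral zero. The term of scale $w_j$ has derivatives of order $k\le\beta$ bounded by $Cw_j^{\beta-k}$. For $k\ge2$ these derivatives vanish outside the sets $Q(w_j)\setminus Q(w_j/2)$, which are disjoint. Hence, uniformly in $t$ and for small $c_0$,
\[|g^\sigma|\le Cc_0^2<c_0,\qquad|\nabla g^\sigma|\le Cc_0\le\tfrac1{10},\qquad|D^kg^\sigma|\le C\quad(2\le k\le\beta).\]

Fix a smooth bounded domain $\Omega_*$ of volume one that coincides with $\{z<0\}$ in a cube centered at the origin. Take $c_0$ much smaller than the side of this cube. Let $\Omega^\sigma$ equal $\{z<g^\sigma(y)\}$ inside the cube and $\Omega_*$ outside it. Then $|\Omega^\sigma|=1$. By the derivative bounds, there are $R_*$ and $L_*$ such that $(\Omega^\sigma,\one_{\Omega^\sigma})\in\cP_\beta$ whenever \eqref{eq:room} holds. Let $\sigma$ be a fair coin, and draw the $n'$ points uniformly from $\Omega^\sigma$.

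2. \emph{A random test point.} Independently draw $y^0$ uniformly from $Q(\eps/(64\tau))\subset Q(r)$ and $z^0$ uniformly from $[\eps/4,3\eps/4]$. Put $x^0=(y^0,g^0(y^0)-z^0)$. Given $(g^0,\sigma)$, this point is uniform on a set $\Sigma$ of volume
\begin{equation}\label{eq:Sigma}
|\Sigma|=\frac\eps2\Big(\frac{\eps}{32\tau}\Big)^{d-1}.
\end{equation}

In the case of a test, $d_{\Omega^0}(x^0)\le\eps$ and $d_{\Omega^1}(x^0)\ge4\eps/1.1>2\eps$. In the case of a normal estimator, $|\omega(y^0)|\le\eps/8$, so $x^0$ lies in both domains and within $\eps$ of both boundaries. Its nearest boundary points lie over $Q(w_t/2)$. There $g^0$ and $g^1$ are affine, with gradients of norm at most $1/10$ that differ by $8\tau e_1$. The two normals therefore differ by more than $2\tau$.

In either case, the output of the procedure and the pair $(g^0,g^1)$ yield a guess of $\sigma$ that is correct unless the procedure errs at $x^0$. We show that this guess is correct with probability at most $3/4$.

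3. \emph{Two changes of law.} Put $b_j'=b_j+\theta_j\cdot y^0$. Given the slopes and $(y^0,z^0)$, the $b_j'$ are independent, and $b_j'$ is uniform on a translate of $[-w_j^\beta,w_j^\beta]$ by at most $drw_j^{\beta-1}$. At a cost of $\sum_{j<t}dr/w_j\le dc_1$ in total variation, we may take the $b_j'$ to be uniform on the untranslated intervals and independent of the slopes and of $(y^0,z^0)$. We still define $g^\sigma$ by \eqref{eq:prior}, with $b_j=b_j'-\theta_j\cdot y^0$, and the bounds of Step 1 persist.

Now condition on $y^0$, $z^0$ and the $b_j'$. The point $x^0=(y^0,\sum_jb_j'-z^0)$ is then fixed, while the $\theta_j$ remain independent and uniform.

Let $V=Q(c_0)\times[-c_0,c_0]$. Then $\Omega^\sigma\setminus V=\Omega_*\setminus V$, and $|\Omega^\sigma\cap V|=p_0:=2^{d-1}c_0^d$. By Theorem \ref{thm:BH}, the sample in $V$ is within distance $p_0$ of a Poisson process of intensity $n'$ on $\Omega^\sigma\cap V$. A procedure given such Poisson data can add their number modulo $n'+1$ to its first query, draw the missing points from $\Omega_*\setminus V$, and run the original procedure. This uses at most $3s$ bits. The probability of a correct guess is therefore at most
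\begin{equation}\label{eq:guess}
\tfrac12+dc_1+p_0+\sup\Adv_t(g^0,g^1).
\end{equation}
Here the advantage has parameters $(n',3s,m)$, and the supremum is over the conditioned values.

4. \emph{Removing all rounds.} Subtract the deterministic function $\sum_jb_j'\chi(y/w_j)$ and use the variable $v=y-y^0$. The $j$th term of \eqref{eq:prior} becomes $\theta_j\cdot\psi_j(v)$, where $\psi_j(v)=v\,\chi((v+y^0)/w_j)$.

Since $\|y^0\|_\infty\le w_{j+1}/2$ and $w_j\ge4w_{j+1}$, we have $\psi_j(v)=v$ on $Q(\frac32w_{j+1})$. The sum of all later terms vanishes outside this cube and is bounded by $Cw_{j+1}^\beta$. Apply Lemma \ref{lem:round} for $j=0,\dots,t-1$ in turn, with $w=\frac32w_{j+1}$, $h=Cw_{j+1}^\beta$ and $\delta=w_j^{\beta-1}$. By \eqref{eq:rec}, at step $j$ we have
\[\kappa\le\frac{Cn\,w_{j+1}^{d+2\beta-2}}{w_j^{\beta-1}}\le\frac{Cn}{\Lambda}\,(c_04^{-j})^{d+\beta-1}\le\frac{Cc_04^{-j}}{s\log^2n+m^4}.\]
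It follows that $\Adv_t(g^0,g^1)\le C\sum_{j\ge0}(c_04^{-j})^{1/4}\le Cc_0^{1/4}$. For small $c_0$ and $c_1$, the quantity \eqref{eq:guess} is at most $3/4$.

5. \emph{Conclusion.} Under the law of Steps 1 and 2, the procedure errs with probability at least $1/4$. Hence there are a domain $\Omega$ and a set $\Sigma\subset\Omega$ satisfying \eqref{eq:Sigma} such that the error probability, averaged over $x^0\in\Sigma$, is at least $1/4$. With $n'=n$ this proves (i).

For (ii), a procedure run at a sample point can supply that point's contribution to every answer. It may thus be regarded as a procedure on the other $n'=n-1$ points. Choose $\Omega$ and $\Sigma$ for it as above. Let $N=\#(\X\cap\Sigma)$, and let $N'\le N$ be the number of these points at which it errs. Then $\E N'\ge\E N/4$. By \eqref{eq:Sigma} and the hypotheses of (ii), $\E N=n|\Sigma|\ge1$, so $\E N^2\le2(\E N)^2$. Cauchy--Schwarz gives
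\[\P(N'>0)\ge\frac{(\E N')^2}{\E N^2}\ge\frac1{32}.\qedhere\]
\end{proof}

\section{A counting algorithm and its error bounds}\label{sec:upper}

From now on constants may also depend on $R,L,\rho_{\min},\rho_{\max}$ and a fixed $\gamma>0$. They never depend on $t$. For $\xi\in\partial\Omega$, the two balls in Assumption \ref{ass:dom} give
\begin{equation}\label{eq:balls}
(x-\xi)\cdot\nu(\xi)>\frac{|x-\xi|^2}{2R}\quad\Longrightarrow\quad x\in\Omega\quad\Longrightarrow\quad(x-\xi)\cdot\nu(\xi)\ge-\frac{|x-\xi|^2}{2R}.
\end{equation}
They also imply that $\partial\Omega$ is a $C^1$ hypersurface on which $\nu$ is $R^{-1}$-Lipschitz \cite[Theorem 1]{Walther}.

Write $P(E)=\int_E\rho$ and $P_n(E)=\#(\X\cap E)/n$, and call $E$ \emph{empty} if $P_n(E)=0$. Every set used below is defined by at most $4d$ simultaneous polynomial inequalities of degree at most $\beta$. These sets form a class of finite VC dimension. By Theorem \ref{thm:VC}, there is an event $\mathcal E$ of probability at least $1-n^{-\gamma}$ on which all of them satisfy
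\begin{equation}\label{eq:conc}
|P_n(E)-P(E)|\le\sqrt{\lambda P(E)}+\lambda,\qquad\lambda=\frac{C\log n}{n}.
\end{equation}
In particular, on $\mathcal E$ no such set with $P(E)\ge3\lambda$ is empty. Since \eqref{eq:conc} is uniform, it applies to adaptively chosen sets and to all $x^0$ at once.

\subsection{Choosing a frame}
Let $\vartheta=1/(100\sqrt d)$, and fix a finite set $\mathcal U$ of unit vectors such that every unit vector is within $\vartheta/2$ of $\mathcal U$. The \emph{frame} $u\in\mathcal U$ is a system of orthonormal coordinates $(y,z)$ centered at $x^0$, with $z=-u\cdot(x-x^0)$. Its \emph{cap} is
\[D_u(w)=\{x:\ |x-x^0|\le w,\ z>\vartheta w\}.\]

\begin{lemma}[An empty cap gives a frame]\label{lem:frame}
There are $C_*,w_*,C_g>0$ such that the following holds on $\mathcal E$, for all $x^0\in\Omega$ and $(C_*\lambda)^{1/d}\le w\le w_*$.
\begin{enumerate}
\item[(i)] If $d_\Omega(x^0)\le\vartheta w/4$, then some cap $D_u(w)$ is empty.
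\item[(ii)] If $D_u(w)$ is empty, then $d_\Omega(x^0)\le3\vartheta w$ and $|u-\nu(x^0)|\le8\vartheta$. In the frame $u$, and in a ball of fixed radius about $x^0$, we have $\Omega=\{z<g(y)\}$. The derivatives of $g$ up to order $\beta$ are bounded by $C_g$, and
\begin{equation}\label{eq:g0}
d_\Omega(x^0)\le g(0)\le1.1\,d_\Omega(x^0),\qquad|g|\le w\ \text{ on }Q(w).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x^*$ be a nearest boundary point to $x^0$, and let $\nu=\nu(x^*)$.

(i) By \eqref{eq:balls}, every $x\in\Omega$ with $|x-x^0|\le w$ satisfies $(x^0-x)\cdot\nu\le\vartheta w/4+2w^2/R\le\vartheta w/2$. If $|u-\nu|\le\vartheta/2$, the cap $D_u(w)$ therefore misses $\Omega$.

(ii) For large $C_*$, no ball of radius $\vartheta w$ inside $\Omega$ is empty. If $d_\Omega(x^0)>3\vartheta w$, the open ball $B(x^0-2\vartheta wu,\vartheta w)$ lies in $\Omega\cap D_u(w)$, a contradiction.

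Suppose $|u-\nu|>8\vartheta$, and put $e=(\nu-u)/|\nu-u|$. Then $e\cdot\nu=-e\cdot u>4\vartheta$. Every point of $B(x^0+we/2,\vartheta w)$ has $z>\vartheta w$ and $(x-x^*)\cdot\nu>\vartheta w$. By \eqref{eq:balls} this ball lies in $\Omega\cap D_u(w)$, again a contradiction.

The graph representation and the bound $C_g$ follow from Assumption \ref{ass:dom} at $x^*$ and the implicit function theorem. Since $\nu$ is Lipschitz, $|\nabla g|\le10\vartheta$ on $Q(w)$ when $w_*$ is small. Comparing the heights of the graph at $0$ and at $x^*$ gives $g(0)\le(1+10\vartheta)d_\Omega(x^0)$. The rest of \eqref{eq:g0} is immediate.
\end{proof}

\subsection{Fitting the boundary in a slab}
Fix a frame, a width $w$, a height $h$, and a polynomial $p(y)$ of degree at most $\beta-1$ with $p(0)=0$. We define a polynomial $\Fit(p,w,h)$ from a bounded number of counts. We use the volume-preserving coordinates $(y,\zeta)$, where $\zeta=z-p(y)$.

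Let $D=\beta^2$. Divide $Q(w)$ into $D^{d-1}$ equal cubes $I$, and divide $[-2h,-h]$ into $D$ equal intervals $J$. The \emph{cells} are the sets $I\times J$ and $I\times[-h,h]$. Let $\hat\rho(y,\zeta)$ and $\widehat\Gamma(y)$ be the polynomials of degree less than $D$ in each variable that satisfy
\[\int_{I\times J}\hat\rho=P_n(I\times J),\qquad\int_I\widehat\Gamma=P_n(I\times[-h,h])\qquad\text{for all }I,J.\]
They exist and are unique. Indeed, a polynomial in one variable with zero mean on $D$ disjoint intervals has $D$ zeros, and the general case is a tensor product. Define $\hat k(y)\in\R$ by
\begin{equation}\label{eq:khat}
\boxed{\ \int_{-h}^{\hat k(y)}\max\{\hat\rho(y,\zeta),\rho_{\min}\}\,d\zeta=\widehat\Gamma(y).\ }
\end{equation}
Then $\Fit(p,w,h)$ is $p$ plus the polynomial of total degree at most $\beta-1$ that interpolates $\hat k$ at the points $w\alpha/(\beta-1)$, where $\alpha$ runs over the multi-indices with $|\alpha|\le\beta-1$.

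\begin{lemma}[Accuracy of one fit]\label{lem:fit}
After decreasing $w_*$, there is a constant $A$ with the following property. Suppose that $\mathcal E$ holds, that $g$ is as in Lemma \ref{lem:frame}(ii), and that $|\partial^\alpha p(0)|\le C_g+1$ for all $\alpha$. Let $w\le w_*$ and $h$ satisfy
\begin{equation}\label{eq:fitcond}
w^\beta\le h\le w,\qquad\lambda h\le w^{d+2\beta-1},
\end{equation}
and assume $|g-p|\le h$ on $Q(w)$. Then $\hat g=\Fit(p,w,h)$ satisfies
\begin{equation}\label{eq:fit}
|\partial^\alpha(\hat g-g)(0)|\le A\,w^{\beta-|\alpha|},\qquad|\alpha|\le\beta-1.
\end{equation}
\end{lemma}

\begin{proof}
The cells lie within distance $Cw$ of $x^0$. There $\Omega=\{\zeta<k(y)\}$, with $k=g-p$. Let $\tilde\rho(y,\zeta)$ be the extension of $\rho$ from Assumption \ref{ass:dens}, written in the new coordinates, and put
\[\Gamma(y)=\int_{-h}^{k(y)}\tilde\rho(y,\zeta)\,d\zeta.\]
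Then $P(I\times J)=\int_{I\times J}\tilde\rho$ and $P(I\times[-h,h])=\int_I\Gamma$.

Let $\rho_0$ and $k_0$ be the Taylor polynomials of $\tilde\rho$ and $k$ at the origin, of degrees $\beta-2$ and $\beta-1$. The function $\Gamma_0(y)=\int_{-h}^{k_0(y)}\rho_0\,d\zeta$ is a polynomial of degree at most $(\beta-1)^2<D$. Since $h\le w$, on $Q(w)\times[-2h,h]$ we have
\[|\tilde\rho-\rho_0|\le Cw^{\beta-1},\qquad|k-k_0|\le Cw^\beta,\qquad|\Gamma-\Gamma_0|\le C(w^\beta+hw^{\beta-1})\le Cw^\beta.\]

Every cell has mass at most $Chw^{d-1}$. By \eqref{eq:conc} and \eqref{eq:fitcond}, its empirical mass is in error by at most $Cw^{d+\beta-1}$. Thus the means of $\hat\rho-\rho_0$ over the sets $I\times J$ are $O(w^\beta/h)$, and the means of $\widehat\Gamma-\Gamma_0$ over the cubes $I$ are $O(w^\beta)$. Rescale $y$ by $w$ and $\zeta$ by $h$, and use the equivalence of norms on a fixed space of polynomials. This gives
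\[|\hat\rho-\tilde\rho|\le Cw^\beta/h\ \text{ on }Q(w)\times[-2h,h],\qquad|\widehat\Gamma-\Gamma|\le Cw^\beta\ \text{ on }Q(w).\]

Since $\tilde\rho\ge\rho_{\min}$ for $-h\le\zeta<k(y)$, definition \eqref{eq:khat} yields
\[\rho_{\min}|\hat k-k|\le\Big|\widehat\Gamma-\int_{-h}^{k}\max\{\hat\rho,\rho_{\min}\}\,d\zeta\Big|\le|\widehat\Gamma-\Gamma|+2h\sup|\hat\rho-\tilde\rho|\le Cw^\beta.\]
The polynomial $\hat g-p-k_0$ is therefore $O(w^\beta)$ at the interpolation points. Rescaling once more gives \eqref{eq:fit}.
\end{proof}

\subsection{The boundary test}
The algorithm uses two constants $K,H\ge1$, which are fixed in the proof below. Given $r$ and $t$, define $\ell$ by $r=K\ell^{a_t}$, and put
\begin{equation}\label{eq:scales}
w_j=\ell^{a_j},\qquad h_1=w_1,\qquad h_j=Hw_{j-1}^{\beta-1}w_j\quad(2\le j\le t).
\end{equation}

\begin{algorithm}[ht]
\caption{Boundary test and normal estimator with $t$ rounds of counts}\label{alg}
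\begin{flushleft}
\textbf{Input:} a point $x^0$, a scale $r$, and a number of rounds $t$\\
\textbf{Output:} $\widehat T(x^0)$ and $\hat\nu(x^0)$, where $\hat\nu$ is arbitrary after an early return
\end{flushleft}
\begin{algorithmic}[1]
\State Round 1: in every frame $u\in\mathcal U$, count the cap $D_u(w_1)$ and the cells of $\Fit(0,w_1,h_1)$
\State \textbf{if} no cap is empty, \textbf{return} $\widehat T=0$
\State Fix a frame with an empty cap, and set $\hat g_1\gets\Fit(0,w_1,h_1)$
\For{$j=2,\dots,t$}
\State $p_j\gets\hat g_{j-1}-\hat g_{j-1}(0)$
\State $F_j\gets\{(y,z):\ y\in Q(w_j),\ \ h_j/2\le z-p_j(y)\le5h_j/8\}$
\State Round $j$: count $F_j$ and the cells of $\Fit(p_j,w_j,h_j)$
\State \textbf{if} $F_j$ is not empty, \textbf{return} $\widehat T=0$
\State $\hat g_j\gets\Fit(p_j,w_j,h_j)$
\EndFor
\State \textbf{return} $\widehat T=\one\{\hat g_t(0)\le\frac32r^\beta\}$ and $\hat\nu=(\nabla\hat g_t(0),-1)/\sqrt{1+|\nabla\hat g_t(0)|^2}$
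\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound for $t$ rounds]\label{thm:upper}
Let $\gamma>0$. There are constants $K,H,C,r_0$, independent of $n$ and $t$, with the following property. Let $(\Omega,\rho)\in\cP_\beta$, $n\ge3$, $t\ge1$ and
\[C\Big(\frac{\log n}{n}\Big)^{a_t}\le r\le r_0,\qquad\eps=r^\beta,\qquad\tau=r^{\beta-1}.\]
With probability at least $1-n^{-\gamma}$, neither output of Algorithm \ref{alg} errs at any $x^0\in\Omega$. The algorithm makes a bounded number of counts per round and is a $(t,Ct\log n,0)$-procedure.
\end{theorem}

\begin{remark}[Computational cost]
On $\mathcal E$ all counted sets lie in $B(x^0,Cw_1)$. At the smallest admissible $r$ we have $w_1\asymp(\log n/n)^{a_1}$, which for $\beta=2,3$ is the order of the radius used in \cite{CPS}. After one range search, each round takes time linear in the number of neighbors. The constants grow at least exponentially in $d$ and have not been optimized. We make no claim about performance at practical sample sizes.
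\end{remark}

\begin{proof}
Work on $\mathcal E$ and fix $x^0\in\Omega$. There are three steps.

1. \emph{Choice of constants.} Take $K\ge1$ with $\sqrt d\,AK^{1-\beta}\le1/4$. If \eqref{eq:fit} holds for $\hat g_{j-1}$ with $w=w_{j-1}$, then Taylor's formula and $w_j\le w_{j-1}$ give
\begin{equation}\label{eq:drift}
|g(y)-g(0)-p_j(y)|\le CA\sum_{i=1}^{\beta-1}w_{j-1}^{\beta-i}w_j^i+Cw_j^\beta\le A'w_{j-1}^{\beta-1}w_j\qquad\text{on }Q(w_j),
\end{equation}
where $A'$ does not depend on $K$ or $H$. Put $H=8\max\{A',K^\beta\}$. For $2\le j\le t$, both the right side of \eqref{eq:drift} and $\eps=K^\beta w_t^\beta$ are then at most $h_j/8$.

Since $a_1\le a_t\le1$, we can make $\ell/\lambda$ as large as we wish by increasing $C$, and $w_1$ as small as we wish by decreasing $r_0$, uniformly in $t$. By \eqref{eq:rec} and \eqref{eq:scales}, with $w_0=1$,
\[\lambda h_j\le\lambda Hw_{j-1}^{\beta-1}w_j=\frac{\lambda H}{\ell}\,w_j^{d+2\beta-1},\qquad w_j^{d-1}h_j\ge w_j^{d+\beta-1}\ge\ell.\]
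We may therefore assume that \eqref{eq:fitcond} holds for every pair $(w_j,h_j)$, and that $\rho_{\min}|F_j|\ge3\lambda$. We may also assume that Lemma \ref{lem:frame} applies with $w=w_1$, that $\eps\le\vartheta w_1/4$, and that $Aw_1\le1$.

2. \emph{Induction on the rounds.} We claim that an early return occurs only if $d_\Omega(x^0)>\eps$, and that every $\hat g_j$ that is computed satisfies \eqref{eq:fit} with $w=w_j$. For $j=1$ this follows from Lemmas \ref{lem:frame} and \ref{lem:fit}.

Suppose the claim holds for $j-1$. Then $|\partial^\alpha p_j(0)|\le C_g+1$, and \eqref{eq:drift} gives
\[|g-p_j-g(0)|\le h_j/8\qquad\text{on }Q(w_j).\]
If $d_\Omega(x^0)\le\eps$, then $g(0)\le1.1\eps$ and $g-p_j<h_j/2$. Thus $F_j$ misses $\Omega$, and the algorithm continues. If $g(0)>3h_j/4$, then $F_j\subset\Omega$ and $P(F_j)\ge3\lambda$, so the algorithm returns. Whenever it continues, we therefore have $0<g(0)\le3h_j/4$, and hence $|g-p_j|\le h_j$ on $Q(w_j)$. Lemma \ref{lem:fit} gives the claim for $j$.

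3. \emph{The outputs.} By the claim, an early return is never an error. Otherwise $|\hat g_t(0)-g(0)|\le AK^{-\beta}\eps\le\eps/4$. By \eqref{eq:g0}, $\hat g_t(0)\le1.35\eps$ if $d_\Omega(x^0)\le\eps$, and $\hat g_t(0)\ge1.75\eps$ if $d_\Omega(x^0)>2\eps$. The test does not err.

Suppose $d_\Omega(x^0)\le\eps$. The boundary point $\xi=(0,g(0))$ is within $2.1\eps$ of the nearest boundary point to $x^0$. Hence, for small $r_0$,
\[|\hat\nu-\nu(x^0)|\le|\nabla(\hat g_t-g)(0)|+|\nu(\xi)-\nu(x^0)|\le\frac\tau4+\frac{2.1\,r\tau}{R}\le\tau.\qedhere\]
\end{proof}

\section{The number of rounds and the role of maxima}\label{sec:cons}

\subsection{Reaching the minimax rate}
Say that a procedure \emph{succeeds at scale $r$} if, with $\eps=r^\beta$ and $\tau=r^{\beta-1}$, its error probability is less than $1/4$ for every $(\Omega,\rho)\in\cP_\beta$ and every $x^0\in\Omega$.

Under \eqref{eq:room}, no method of any kind succeeds below the scale $c\,n^{-1/(d+\beta-1)}$. This is the classical two-point bound. In the notation of Section \ref{sec:lower}, take $x^0=(0,-\eps/2)$ and the two boundaries $g=0$ and $g=\chi(y/(4r))\,\omega(y)$. They require different outputs, and the laws of their samples are at distance at most $Cnr^{d+\beta-1}$.

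\begin{corollary}[Rounds and memory]\label{cor}
Assume \eqref{eq:room}, and let $m=0$ if $d\le3$. The following statements hold as $n\to\infty$, both for tests and for normal estimators.
\begin{enumerate}
\item[(i)] Fix $t$, and let $Ct\log n\le s\le n^{o(1)}$ and $m\le n^{o(1)}$. The infimum of the scales at which some $(t,s,m)$-procedure succeeds is $n^{-a_t+o(1)}$.
\item[(ii)] With $t=\lceil\log\log n/\log(1/q)\rceil$, Algorithm \ref{alg} succeeds at scale $C(\log n/n)^{1/(d+\beta-1)}$.
\item[(iii)] Fix $B>0$. If a $(t,s,m)$-procedure with $s,m\le(\log n)^B$ succeeds at a scale $r\le n^{-1/(d+\beta-1)}(\log n)^B$, then
\[t\ge\frac{\log\log n-\log\log\log n-O(1)}{\log(1/q)}.\]
\item[(iv)] If a $(1,s,0)$-procedure succeeds at such a scale, then $s\ge n^{(\beta-1)/(d+\beta-1)}(\log n)^{-O(1)}$.
\end{enumerate}
\end{corollary}

\begin{remark}
Up to logarithms, the bound in (iv) is the number of sample points in a ball of radius $n^{-1/(d+\beta-1)}$. One round of sums can thus reach the minimax rate only by using about as much memory as a list of the neighbors.
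\end{remark}

\begin{proof}
Part (i) combines Theorems \ref{thm:lower} and \ref{thm:upper}. In (ii) we have $q^t\le1/\log n$, so $(\log n/n)^{a_t}\le e\,(\log n/n)^{1/(d+\beta-1)}$.

In (iii) and (iv), apply Theorem \ref{thm:lower} with $\max\{s,\log_2n\}$ in place of $s$. It gives $r>c\,4^{-t}\Lambda^{-a_t}$. Under the hypotheses of (iii), taking logarithms yields $q^t\log n=O(t+\log\log n)$. Either $t>\log\log n/\log(1/q)$, or the right side is $O(\log\log n)$. The claim follows in both cases. For $t=1$ the same inequality reads $\Lambda\ge c'r^{-(d+2\beta-2)}$, which gives (iv).
\end{proof}

\subsection{Maxima in dimensions two and three}
The restriction on $m$ in Theorem \ref{thm:lower} cannot be removed.

\begin{proposition}[One round with maxima]\label{prop:low}
Let $d\in\{2,3\}$ and $\gamma>0$. There are $C,C',r_0>0$ such that, whenever $n\ge3$ and
\[C(\log n/n)^{2/(3d)}\le r\le r_0,\]
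some $(1,C\log n,C)$-procedure has the following property. For every $(\Omega,\rho)\in\cP_2$, with probability at least $1-n^{-\gamma}$, it satisfies $|\hat\nu(x^0)-\nu(x^0)|\le C'r$ at all $x^0\in\Omega$ with $d_\Omega(x^0)\le r^2$.
\end{proposition}

\begin{remark}
The inequality $2/(3d)>1/(d+2)$ holds exactly when $d<4$. We do not determine the optimal exponents with maxima in these two dimensions.
\end{remark}

\begin{proof}
For each $u\in\mathcal U$ fix an orthonormal basis $e^u_1,\dots,e^u_d$ with $e_k^u\cdot u=1/\sqrt d$. Count the caps $D_u(r)$, and for each of these basis vectors $e$ request
\[M_e=\max\Big\{-e\cdot\frac{x^i-x^0}{|x^i-x^0|}:\ \frac r2\le|x^i-x^0|\le r\Big\}.\]
Choose $u$ with an empty cap and output $\hat\nu=\sum_k(1-M_{e^u_k}^2)^{1/2}\,e^u_k$. If this is undefined, output anything.

Work on $\mathcal E$, assume $d_\Omega(x^0)\le r^2$, and write $\nu=\nu(x^0)$. By Lemma \ref{lem:frame} an empty cap exists, and $|u-\nu|\le8\vartheta$. For $e=e^u_k$ we thus have $b:=e\cdot\nu\in[0.5,0.8]$. It suffices to show that $M_e=\sqrt{1-b^2}+O(r)$.

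Write $-e=\sqrt{1-b^2}\,v_*-b\nu$, with $v_*$ a unit vector orthogonal to $\nu$. Consider a point of the shell $r/2\le|x-x^0|\le r$ with direction $v=(x-x^0)/|x-x^0|$, and let $C_1=2+4/R$. By \eqref{eq:balls}, the point lies in $\Omega$ if $v\cdot\nu\ge C_1r$, and it lies outside $\Omega$ if $v\cdot\nu<-C_1r$. The second fact gives $M_e\le\sqrt{1-b^2}+C_1r$.

Now take the unit vectors $v$ with $v\cdot v_*>0$ and $C_1r\le v\cdot\nu\le2C_1r$, whose component orthogonal to $v_*$ and $\nu$ has norm at most $\sqrt r$. They satisfy $-e\cdot v\ge\sqrt{1-b^2}-O(r)$, and they fill a surface measure of at least $cr^{d/2}$. The corresponding part of the shell lies in $\Omega$ and has mass at least $cr^{3d/2}\ge3\lambda$. It is not empty, which gives the lower bound on $M_e$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AAL} {\sc E.~Aamari, C.~Aaron, and C.~Levrard}, {\em Minimax boundary estimation and estimation with boundary}, Bernoulli, 29 (2023); arXiv:2108.03135.

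\bibitem{AC} {\sc C.~Aaron and A.~Cholaquidis}, {\em On boundary detection}, Ann. Inst. Henri Poincar\'e Probab. Stat., 56 (2020), pp.~2028--2050.

\bibitem{BH} {\sc A.~D. Barbour and P.~Hall}, {\em On the rate of Poisson convergence}, Math. Proc. Cambridge Philos. Soc., 95 (1984), pp.~473--480.

\bibitem{BDKY} {\sc I.~Benjamini, H.~Duminil-Copin, G.~Kozma, and A.~Yadin}, {\em Disorder, entropy and harmonic functions}, Ann. Probab., 43 (2015), pp.~2332--2373.

\bibitem{BS} {\sc T.~Berry and T.~Sauer}, {\em Density estimation on manifolds with boundary}, Comput. Statist. Data Anal., 107 (2017), pp.~1--17.

\bibitem{BBL} {\sc S.~Boucheron, O.~Bousquet, and G.~Lugosi}, {\em Theory of classification: a survey of some recent advances}, ESAIM Probab. Stat., 9 (2005), pp.~323--375.

\bibitem{CPS} {\sc J.~Calder, S.~Park, and D.~Slep\v{c}ev}, {\em Boundary estimation from point clouds: algorithms, guarantees and applications}, J. Sci. Comput., 92 (2022); arXiv:2111.03217.

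\bibitem{CGW} {\sc N.~E. \c{C}ekirge, W.~Gay, and D.~P. Woodruff}, {\em Multipass linear sketches for geometric LP-type problems}, arXiv:2507.11484, (2025).

\bibitem{CJP} {\sc A.~Chakrabarti, T.~S. Jayram, and M.~P\u{a}tra\c{s}cu}, {\em Tight lower bounds for selection in randomly ordered streams}, in Proc. ACM--SIAM Symposium on Discrete Algorithms, 2008.

\bibitem{FGRVX} {\sc V.~Feldman, E.~Grigorescu, L.~Reyzin, S.~Vempala, and Y.~Xiao}, {\em Statistical algorithms and a lower bound for detecting planted cliques}, J. ACM, 64 (2017).

\bibitem{GM} {\sc S.~Guha and A.~McGregor}, {\em Stream order and order statistics: quantile estimation in random-order streams}, SIAM J. Comput., 38 (2009), pp.~2044--2059.

\bibitem{HGAB} {\sc A.~Hickok, V.~Galanti, O.~Al~Dalahmah, and A.~J. Blumberg}, {\em Boundary detection for high-dimensional point clouds}, arXiv:2610.23590, (2026).

\bibitem{KV} {\sc V.~A. Kaimanovich and A.~M. Vershik}, {\em Random walks on discrete groups: boundary and entropy}, Ann. Probab., 11 (1983), pp.~457--490.

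\bibitem{KT} {\sc A.~P. Korostelev and A.~B. Tsybakov}, {\em Minimax Theory of Image Reconstruction}, Lecture Notes in Statistics 82, Springer, 1993.

\bibitem{LBM} {\sc Y.~Lan, M.~Banerjee, and G.~Michailidis}, {\em Change-point estimation under adaptive sampling}, Ann. Statist., 37 (2009), pp.~1752--1791.

\bibitem{Log} {\sc T.~Loginov, D.~Dvinskikh, N.~Tupitsa, O.~Osmanov, Y.~Dorn, and A.~Gasnikov}, {\em Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions}, arXiv:2610.05517, (2026).

\bibitem{MT} {\sc E.~Mammen and A.~B. Tsybakov}, {\em Asymptotical minimax recovery of sets with smooth boundaries}, Ann. Statist., 23 (1995), pp.~502--524.

\bibitem{MNSW} {\sc P.~B. Miltersen, N.~Nisan, S.~Safra, and A.~Wigderson}, {\em On data structures and asymmetric communication complexity}, J. Comput. System Sci., 57 (1998), pp.~37--49.

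\bibitem{Casal} {\sc A.~Rodr\'{\i}guez~Casal}, {\em Set estimation under convexity type assumptions}, Ann. Inst. Henri Poincar\'e Probab. Stat., 43 (2007), pp.~763--774.

\bibitem{Walther} {\sc G.~Walther}, {\em Granulometric smoothing}, Ann. Statist., 25 (1997), pp.~2273--2299.

\bibitem{WW} {\sc H.-T. Wu and N.~Wu}, {\em When locally linear embedding hits boundary}, arXiv:1811.04423.

\bibitem{DeepSets} {\sc M.~Zaheer, S.~Kottur, S.~Ravanbakhsh, B.~P\'oczos, R.~Salakhutdinov, and A.~Smola}, {\em Deep sets}, in Advances in Neural Information Processing Systems, 2017.

\end{thebibliography}

\appendix
\section{Concentration and Poisson approximation}\label{app}

The first statement follows from the relative deviation inequalities of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL} and Sauer's lemma. The second is a special case of \cite[Theorem 1]{BH}.

\begin{theorem}[Relative deviations]\label{thm:VC}
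Let $\mathcal F$ be a class of semialgebraic subsets of $\R^d$ of bounded description complexity, with VC dimension $v$, and let $\gamma>0$. There is $C=C(v,\gamma)$ such that the following holds for every probability measure $P$ and every $n\ge2$. With probability at least $1-n^{-\gamma}$, the empirical measure $P_n$ of $n$ independent samples satisfies
\[|P_n(E)-P(E)|\le\sqrt{\frac{CP(E)\log n}{n}}+\frac{C\log n}{n}\qquad\text{for all }E\in\mathcal F.\]
\end{theorem}

\begin{theorem}[Poisson approximation]\label{thm:BH}
For all $n\ge1$ and $p\in[0,1]$, the total variation distance between the binomial law with parameters $(n,p)$ and the Poisson law with mean $np$ is at most $p$.
\end{theorem}

\end{document}
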